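Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Continuous Approximate Solutions and a Unique Essential Component for Quasimonotone Variational Inequalities

**Abstract** We consider quasimonotone variational inequalities on weakly compact convex subsets of a Banach space, with data depending continuously on a parameter in a compact metric space. We prove that there are continuous functions of the parameter whose graphs lie arbitrarily close, in the weak topology, to the graph of the local Minty solutions. The operators may be multivalued, unbounded and discontinuous in the unknown, and no Minty solution is required. For bounded, uniformly continuous single-valued operators and Hausdorff continuous feasible sets, an $\varepsilon$-solution can be chosen continuously in the parameter. For a continuous quasimonotone map on a compact convex subset of $\mathbb R^n$, exactly one connected component of the solution set is stable under perturbations of the normal map. Each of the last two properties, required on all compact convex subsets, characterizes quasimonotonicity among continuous maps in $\mathbb R^n$.

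**Key Words:** Variational inequalities, quasimonotone operators, local Minty solutions, continuous selections, essential components.

## 1 Introduction and Definitions

Let $K$ be a convex subset of a real Banach space $X$ and let $T:K\to2^{X^*}$. A *strong solution* of the Stampacchia variational inequality is a point $x\in K$ such that

$$\exists\,x^*\in T(x):\ \forall\,y\in K,\quad\langle x^*,y-x\rangle\ge0.\tag{1}$$

Aussel and Hadjisavvas (Ref. 1) proved that (1) is solvable when $K$ is weakly compact and $T$ is quasimonotone and satisfies a very weak continuity condition. Their proof goes through local solutions of the Minty inequality, since global ones need not exist.

For pseudomonotone operators, much more than existence is available. The Minty solutions form a nonempty convex set, and this gives uniqueness up to convexity. In a parametric problem, Cellina's approximation argument (Ref. 2) then yields continuous approximate selections of solutions. Neither argument applies to general quasimonotone operators, whose solution sets can have any number of components. Closedness and semicontinuity of solution maps were studied in Refs. 3-4, but upper semicontinuity does not exclude a fold, at which a branch of solutions ends and one has to jump to another. Recent algorithmic work (Refs. 5-6) relies on the existence of a Minty solution.

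We show in this note that quasimonotonicity alone gives both continuous dependence and uniqueness, in the following forms.

- For a continuous compact family of problems on weakly compact convex sets, the local Minty solutions admit continuous approximate selections in the weak topology (Theorem 2.1).
- Under uniform continuity of the data, the selection can be made an $\varepsilon$-solution for every value of the parameter (Theorem 2.2).
- For a continuous map on a compact convex subset of $\mathbb R^n$, exactly one component of solutions is essential (Theorem 3.1).

Theorem 3.2 gives the converse for continuous maps in $\mathbb R^n$. To our knowledge, the first three results are new whenever Minty solutions may fail to exist.

Let us say that two pairs $(x,x^*)$, $(y,y^*)$ *conflict* if

$$\langle x^*,y-x\rangle>0\quad\text{and}\quad\langle y^*,x-y\rangle>0.$$

The operator $T$ is *quasimonotone* (Ref. 7) if no two elements of its graph $\operatorname{gr}T$ conflict. We write $y\prec x$ if $\langle y^*,x-y\rangle>0$ for some $y^*\in T(y)$. The set $M(T,K)$ of *Minty solutions* consists of the points $x\in K$ such that $y\prec x$ holds for no $y\in K$. The set $LM(T,K)$ of *local Minty solutions* is defined in the same way, with $y$ restricted to some norm neighborhood of $x$. If $T$ has locally upper sign-continuous submaps with nonempty convex w*-compact values, then every local Minty solution solves (1) (Ref. 1, Lemma 2.1).

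Now let $(P,d)$ be a compact metric space. For each $p\in P$, let $K_p\subseteq X$ be nonempty and convex, and let $T_p:K_p\to2^{X^*}$ be quasimonotone. We use the notation $M(p)$, $LM(p)$ and $\prec_p$ for the corresponding objects. The dependence on $p$ is subject to two conditions.

**(A1)** The set $\mathcal K=\{(p,x):x\in K_p\}$ is compact in $P\times(X,\text{weak})$, and $p\mapsto K_p$ is lower semicontinuous for the norm topology.

**(A2)** The map $p\mapsto\operatorname{gr}T_p$ is lower semicontinuous for the norm topology of $X\times X^*$.

These conditions impose no continuity on an individual operator. For instance, they hold if $K_p=K$ is weakly compact and $T_p(x)=\{F(p,x)\}$, where $F(\cdot,x)$ is continuous for each fixed $x$.

By a *selection* we mean a norm continuous map $v:P\to X$ with $v(p)\in K_p$ for all $p$. Under (A1), Michael's theorem (Ref. 8) provides a selection through any given point of $\mathcal K$.

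The following example shows how a Minty solution can be destroyed by an arbitrarily small quasimonotone perturbation.

**Example 1.1** Put $e(\theta)=(\cos\theta,\sin\theta)$ and $h(\theta)=1+p\cos3\theta$, where $|p|\le1/10$. The curve $c=he+h'e'$ satisfies $c'=(h+h'')e'$, $h+h''>0$ and $c(\theta+\pi)=c(\theta)-2e(\theta)$. It is thus a convex curve of constant width. Every exterior point can be written uniquely as $x=c(\theta)+te(\theta)$ with $t>0$. Set $F(p,x)=te'(\theta)$ at such points and $F(p,x)=0$ elsewhere, and let $K$ be the closed disk of radius 2 about the origin.

If $x,y$ are exterior points with angles $\theta,\varphi$, then $\langle F(p,x),y-x\rangle$ has the sign of $\sin(\varphi-\theta)$. Hence $F(p,\cdot)$ is quasimonotone. A point $z\in K$ is a Minty solution if and only if $\langle e'(\theta),z\rangle\le-3p\sin3\theta$ for all $\theta$. Both sides have mean zero, so they must then be equal. Therefore $M(0)=\{0\}$, while $M(p)=\emptyset$ for $p\ne0$.

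## 2 Continuous Dependence

We start from the alternative of Ref. 1, Proposition 2.1. We need it in a localized form, which has the same proof.

**Lemma 2.1** Let $T$ be quasimonotone on the convex set $K$, and let $C\subseteq K$ be nonempty, convex and weakly compact. Then $M(T,C)\neq\emptyset$ or $C\cap LM(T,K)\ne\emptyset$.

**Proof:** Suppose that $M(T,C)=\emptyset$. The weakly closed sets $\{x\in C:y\not\prec x\}$, $y\in C$, then have empty intersection. By the KKM-Fan lemma, there exist $y_1,\dots,y_k\in C$ and $z\in\operatorname{co}\{y_1,\dots,y_k\}$ such that $y_i\prec z$ for all $i$. Every $m\in K$ close to $z$ also satisfies $y_i\prec m$ for all $i$. For $m^*\in T(m)$, quasimonotonicity gives $\langle m^*,y_i-m\rangle\le0$, and hence $\langle m^*,z-m\rangle\le0$. Thus $z\in LM(T,K)$. □

In the rest of this section, (A1) and (A2) are in force. Our conclusions are unaffected if we replace $X$ by the closed linear span of $\bigcup_pK_p$ and pass to an equivalent norm. This span is weakly compactly generated, so it has an equivalent norm which is both locally uniformly convex and Gâteaux differentiable (Ref. 9, Chapter 13). We may therefore assume that:

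- the norm is strictly convex;
- weak and norm convergence of sequences agree on the unit sphere;
- each unit vector $u$ has a unique unit functional $j(u)$ with $\langle j(u),u\rangle=1$, which is the derivative of the norm at $u$, and $j$ is norm-to-w* continuous.

We denote open and closed balls by $B(x,r)$ and $\overline B(x,r)$, and give $P\times X$ the maximum of the two distances. Let $\rho(p,x)$ be the distance from $(p,x)$ to the set

$$\mathcal L=\{(q,z):q\in P,\ z\in LM(q)\},$$

which is nonempty by Lemma 2.1. Fix $r>0$ and put

$$\mathcal O=\{(p,x)\in\mathcal K:\rho(p,x)>r\}.$$

For $(p,x)\in\mathcal O$, the ball $\overline B(x,r)$ contains no point of $LM(p)$.

The first step is to replace the operators by a continuous field on $\mathcal O$, obtained by solving the Minty problem on small balls. For a quasiconvex function, this corresponds to adding a ball to the sublevel sets, a regularization used by Daniilidis and Salas (Ref. 10).

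**Lemma 2.2** For each $(p,x)\in\mathcal O$, there is exactly one $y\in K_p\cap\overline B(x,r)$ such that

$$\forall\,m\in K_p\cap B(x,r),\quad m\not\prec_py.\tag{2}$$

This point $y=J(p,x)$ satisfies $\|x-y\|=r$, and $J$ is norm continuous on $\mathcal O$.

**Proof:** Existence follows from Lemma 2.1 with $C=K_p\cap\overline B(x,r)$. The points in question form a convex set. None of them lies in the open ball, since it would belong to $LM(p)$. By strict convexity there is only one.

Let $(p_k,x_k)\to(p,x)$ in $\mathcal O$, and let $y$ be the weak limit of a subsequence of $y_k=J(p_k,x_k)$. By (A1), $y\in K_p\cap\overline B(x,r)$. Take $(m,m^*)\in\operatorname{gr}T_p$ with $m\in B(x,r)$. By (A2), it is the norm limit of pairs $(m_k,m_k^*)\in\operatorname{gr}T_{p_k}$. For large $k$ we have $m_k\in B(x_k,r)$, so that $\langle m_k^*,y_k-m_k\rangle\le0$. In the limit, $\langle m^*,y-m\rangle\le0$.

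Hence $y=J(p,x)$, and the whole sequence $y_k$ converges weakly to $y$. Since $\|x_k-y_k\|=r=\|x-y\|$, it converges in norm. □

For $(p,x)\in\mathcal O$, define

$$n(p,x)=j\big((x-J(p,x))/r\big).$$

This field is norm-to-w* continuous. Writing $y=J(p,x)$ and $n=n(p,x)$, differentiability of the norm gives

$$\langle n,w-y\rangle>0\ \Longrightarrow\ y+t(w-y)\in B(x,r)\ \text{ for all small }t>0.\tag{3}$$

The field $n$ has a stronger property than quasimonotonicity. Assertion (ii) below is a version of the pseudomonotonicity$_*$ of Crouzeix, Marcotte and Zhu (Ref. 11).

**Lemma 2.3**

(i) Let $(p,x)\in\mathcal O$ and $y=J(p,x)$. If $m\in K_p$ and $m\prec_py$, then $\langle n(p,x),m-y\rangle\le0$.

(ii) Let $(p,x_1),(p,x_2)\in\mathcal O$ and $n_i=n(p,x_i)$. If $\langle n_1,x_2-x_1\rangle\ge0$ and $\langle n_2,x_1-x_2\rangle\ge0$, then $n_1=n_2$.

**Proof:** Let $y=J(p,x)$ and $n=n(p,x)$. We claim that a pair $(w,w^*)\in K_p\times X^*$ which conflicts with no element of $\operatorname{gr}T_p$ does not conflict with $(y,n)$.

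Suppose that it does. By (3), there is $t\in\,]0,1[$ such that $z=y+t(w-y)$ lies in $K_p\cap B(x,r)$. Moreover $\langle w^*,z-w\rangle>0$. Let $m\in K_p$ be close to $z$ and let $m^*\in T_p(m)$. Then $\langle w^*,m-w\rangle>0$, so $\langle m^*,w-m\rangle\le0$. By (2), we also have $\langle m^*,y-m\rangle\le0$. It follows that $\langle m^*,z-m\rangle\le0$. Thus $z\in LM(p)\cap B(x,r)$, which is impossible. This proves the claim.

(i) Apply the claim to the elements of $\operatorname{gr}T_p$. We find that none of them conflicts with $(y,n)$, which is the assertion.

(ii) Put $y_i=J(p,x_i)$ and $u_i=(x_i-y_i)/r$. By (i), the claim can be applied a second time, with $(w,w^*)=(y_1,n_1)$. Thus $(y_1,n_1)$ and $(y_2,n_2)$ do not conflict. By symmetry we may assume that $\langle n_1,y_2-y_1\rangle\le0$. Then

$$0\ge\langle n_1,y_2-y_1\rangle=\langle n_1,x_2-x_1\rangle+r\big(1-\langle n_1,u_2\rangle\big).$$

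Both terms on the right are nonnegative. Hence $\langle n_1,u_2\rangle=1$, that is, $n_1=j(u_2)=n_2$. □

The second step shows that property (ii) allows a problem on a simplex to be solved one coordinate at a time, continuously in the parameter.

**Lemma 2.4** Let $Q$ be a compact metric space, $\Delta$ the unit simplex of $\mathbb R^N$, and $g:Q\times\Delta\to\mathbb R^N$ a continuous map. Assume that whenever

$$\langle g(q,\lambda),\mu-\lambda\rangle\ge0\quad\text{and}\quad\langle g(q,\mu),\lambda-\mu\rangle\ge0,\tag{4}$$

the vectors $g(q,\lambda)$ and $g(q,\mu)$ are nonnegative multiples of a common vector. Then for every $\delta>0$ there is a continuous map $\sigma:Q\to\Delta$ such that

$$\forall\,q\in Q,\ \forall\,\mu\in\Delta,\quad\langle g(q,\sigma(q)),\mu-\sigma(q)\rangle\ge-\delta.$$

**Proof:** We use induction on $N$, the case $N=1$ being trivial. Let $e$ be the last vertex of $\Delta$ and $\Delta'$ the opposite face. For $t\in[0,1]$ and $\lambda\in\Delta'$, put $\ell(t,\lambda)=(1-t)\lambda+te$. We shall use the identity

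$$\ell(t',\lambda')-\ell(t,\lambda)=(t'-t)(e-\lambda)+(1-t')(\lambda'-\lambda).\tag{5}$$

Call a triple $(q,t,\lambda)$ *$\eta$-optimal* if $\langle g(q,\ell(t,\lambda)),\lambda'-\lambda\rangle\ge-\eta$ for all $\lambda'\in\Delta'$. Set

$$h(q,t,\lambda)=\langle g(q,\ell(t,\lambda)),e-\lambda\rangle.$$

We first show that there is $\eta\in\,]0,\delta/2]$ for which no two $\eta$-optimal triples $(q,t_1,\lambda_1)$, $(q,t_2,\lambda_2)$ satisfy

$$t_1\le t_2,\qquad h(q,t_1,\lambda_1)\ge\delta/2,\qquad h(q,t_2,\lambda_2)\le-\delta/2.\tag{6}$$

Otherwise, by compactness, (6) holds for two $0$-optimal triples. By (5), the points $\ell(t_1,\lambda_1)$ and $\ell(t_2,\lambda_2)$ satisfy (4). The corresponding values $g_1,g_2$ of $g$ are nonzero, so $g_2=cg_1$ with $c>0$. Both $\lambda_1$ and $\lambda_2$ then minimize $\langle g_1,\cdot\rangle$ on $\Delta'$. This gives $h(q,t_2,\lambda_2)=c\,h(q,t_1,\lambda_1)$, contrary to (6).

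The first $N-1$ coordinates of $g(q,\ell(t,\lambda))$ satisfy the hypotheses of the lemma on $\Delta'$, with parameter space $Q\times[0,1]$. By induction there is a continuous map $\lambda(q,t)$ such that all triples $(q,t,\lambda(q,t))$ are $\eta$-optimal. Write $H(q,t)=h(q,t,\lambda(q,t))$ and define

$$a(q)=\max\big(\{0\}\cup\{t:H(q,t)\le-\delta/2\}\big),\qquad b(q)=\min\big(\{1\}\cup\{t:H(q,t)\ge\delta/2\}\big).$$

The function $a$ is upper semicontinuous and $b$ is lower semicontinuous. Since (6) is impossible, $a\le b$. By the classical insertion theorem (Ref. 12), there is a continuous function $\tau$ with $a\le\tau\le b$.

By continuity of $H$, we have $H(q,\tau(q))\ge-\delta/2$ if $\tau(q)<1$, and $H(q,\tau(q))\le\delta/2$ if $\tau(q)>0$. Put $\sigma(q)=\ell\big(\tau(q),\lambda(q,\tau(q))\big)$. For any $\mu=\ell(t',\lambda')\in\Delta$, identity (5) gives

$$\langle g(q,\sigma(q)),\mu-\sigma(q)\rangle\ge(t'-\tau(q))\,H(q,\tau(q))-\eta\ge-\delta.\qquad\square$$

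The two steps combine into the following alternative.

**Proposition 2.1** Let $r>0$ and let $v_1,\dots,v_N$ be selections. There is a selection $s$ such that, for every $p\in P$, one of the following holds:

(i) $\rho(p,s(p))<2r$;

(ii) $(p,s(p))\in\mathcal O$ and, with $y=J(p,s(p))$ and $n=n(p,s(p))$,

$$\langle n,v_i(p)-y\rangle>r/2,\qquad i=1,\dots,N.$$

**Proof:** Define $G=(\rho-r)\,n$ on $\mathcal O$ and $G=0$ on $\mathcal K\setminus\mathcal O$. This map is bounded and norm-to-w* continuous. For $\lambda\in\Delta$, put

$$x(p,\lambda)=\sum_k\lambda_kv_k(p),\qquad g_i(p,\lambda)=\langle G(p,x(p,\lambda)),v_i(p)\rangle.$$

Then $g$ is continuous, and

$$\langle g(p,\lambda),\mu-\lambda\rangle=\langle G(p,x(p,\lambda)),x(p,\mu)-x(p,\lambda)\rangle.$$

By Lemma 2.3(ii), $g$ satisfies the hypothesis of Lemma 2.4. Apply that lemma with $\delta=r^2/3$, and set $s(p)=x(p,\sigma(p))$.

If (i) fails at $p$, then $\rho(p,s(p))-r\ge r$, and so $\langle n,v_i(p)-s(p)\rangle\ge-r/3$ for all $i$. Since $\langle n,s(p)-y\rangle=r$, we obtain (ii). □

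We can now prove the main result.

**Theorem 2.1** Let $P$ be a compact metric space, and let the quasimonotone operators $T_p$ and the nonempty convex sets $K_p$ satisfy (A1) and (A2). Let $\varepsilon>0$ and let $V$ be a weak neighborhood of $0$ in $X$. Then there is a norm continuous map $s:P\to X$, with $s(p)\in K_p$, having the following property. For every $p\in P$ there exists $q\in P$ with $d(p,q)<\varepsilon$ such that

$$s(p)\in\big(LM(q)+B(0,\varepsilon)\big)\cup\big(M(q)+V\big).\tag{7}$$

**Proof:** Choose a weakly open neighborhood $V_0$ of $0$ with $V_0+V_0\subseteq V$. Choose $r\in\,]0,\varepsilon/2]$ with $\overline B(0,r)\subseteq V_0$. The set

$$\mathcal N=\{(p,y):y\in M(q)+V_0\text{ for some }q\text{ with }d(p,q)<\varepsilon\}$$

is open in $P\times(X,\text{weak})$. Hence $\mathcal Z=\mathcal K\setminus\mathcal N$ is compact in that space.

Let $(p,y)\in\mathcal Z$. Since $y\notin M(p)$, there is $(m,m^*)\in\operatorname{gr}T_p$ with $\langle m^*,y-m\rangle>0$. Take a selection $v$ with $v(p)=m$. By (A2) and the boundedness of $\bigcup_qK_q$, every $(p',y')\in\mathcal K$ in some neighborhood of $(p,y)$ in $P\times(X,\text{weak})$ satisfies

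$$\exists\,m'\in K_{p'}:\quad m'\prec_{p'}y',\quad\|m'-v(p')\|<r/2.\tag{8}$$

By compactness, there are selections $v_1,\dots,v_N$ such that each $(p',y')\in\mathcal Z$ satisfies (8) for one of them. If $\mathcal Z$ is empty, take any selection as $v_1$.

Let $s$ be given by Proposition 2.1, and fix $p$. In case (i), $s(p)\in LM(q)+B(0,\varepsilon)$ for some $q$ with $d(p,q)<\varepsilon$.

In case (ii), suppose that $(p,y)\in\mathcal Z$. Then (8) and Lemma 2.3(i) give $\langle n,v_i(p)-y\rangle<r/2$ for some $i$, a contradiction. Hence $(p,y)\in\mathcal N$. Since $s(p)\in y+V_0$, we obtain $s(p)\in M(q)+V$ for some $q$ with $d(p,q)<\varepsilon$. □

As $M(q)\subseteq LM(q)$, the approximation always holds in the weak topology. It holds in norm if no $M(q)$ is nonempty, and also if $\bigcup_qK_q$ is norm compact. When the operators satisfy the sign-continuity assumption of Ref. 1, the points being approximated are strong solutions of (1).

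Two features of (7) cannot be removed. The problem $T_p\equiv p$ on $[-1,1]$ shows that a nearby parameter $q$ must be allowed.

To see that $V$ is needed, let $K$ be the unit ball of $\ell^2$, let $Ax=(x_k/k)_k$, and let $T_p(x)=A(x-a(p))$ for $p\in[-1,1]$. Here $a$ is a weakly continuous path with $a(0)=0$. For $p\neq0$ it is norm continuous and takes unit values, supported on the even coordinates if $p>0$ and on the odd ones if $p<0$. Since $A$ is compact, (A2) holds, and $LM(p)=\{a(p)\}$. The sets $a([-1,0[)$, $\{0\}$ and $a(]0,1])$ are at mutual distance at least 1. Thus no norm approximation exists for $\varepsilon<1/2$.

For uniformly continuous data, both features disappear if accuracy is measured by the gap function.

**Theorem 2.2** Assume (A1), and assume that $p\mapsto K_p$ is continuous for the Hausdorff distance. Let $F:\mathcal K\to X^*$ be bounded and uniformly continuous for the norms, with $F(p,\cdot)$ quasimonotone for each $p$. Then for every $\varepsilon>0$ there is a norm continuous map $s$, with $s(p)\in K_p$, such that

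$$\forall\,p\in P,\ \forall\,y\in K_p,\quad\langle F(p,s(p)),y-s(p)\rangle\ge-\varepsilon.\tag{9}$$

**Proof:** The operators $T_p=\{F(p,\cdot)\}$ satisfy (A2). The function

$$\gamma(p,x)=\sup_{w\in K_p}\langle F(p,x),x-w\rangle$$

is uniformly continuous on $\mathcal K$ and vanishes on $\mathcal L$. Choose $r>0$ such that $\gamma$ varies by less than $\varepsilon/2$ between points at distance at most $2r$. Let $D$ bound the diameters of the sets $K_p$, and choose $\theta\in\,]0,1[$ with $\theta D\le(1-\theta)r/2$.

For each $p_0$ there is a finite set $E\subseteq K_{p_0}$ such that

$$\forall\,y\in K_{p_0},\quad\min_{w\in E}\langle F(p_0,y),w-y\rangle\le0.$$

Indeed, if $M(p_0)\ne\emptyset$, one of its points suffices. Otherwise, weak compactness gives a finite set $E$ such that each $y\in K_{p_0}$ satisfies $w\prec_{p_0}y$ for some $w\in E$, and quasimonotonicity applies.

Pass selections through the points of $E$. By uniform continuity and Hausdorff continuity, the last inequality persists for $p$ near $p_0$, up to an arbitrarily small error. Since $P$ is compact, we obtain selections $v_1,\dots,v_N$ with

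$$\forall\,(p,y)\in\mathcal K,\quad\min_i\langle F(p,y),v_i(p)-y\rangle\le\theta\varepsilon/4.\tag{10}$$

Let $s$ be given by Proposition 2.1, and suppose that $\gamma(p,s(p))>\varepsilon$ for some $p$. Then case (ii) holds at $p$, and $\gamma(p,y)>\varepsilon/2$. Choose $w_0\in K_p$ with $\langle F(p,y),w_0-y\rangle<-\varepsilon/2$, and choose $i$ attaining the minimum in (10). The point $w=(1-\theta)v_i(p)+\theta w_0$ satisfies

$$\langle F(p,y),w-y\rangle<0,\qquad\langle n,w-y\rangle>(1-\theta)r/2-\theta D\ge0.$$

For small $t>0$, the point $m=y+t(w-y)$ lies in $K_p\cap B(s(p),r)$ by (3), and $m\prec_py$ by continuity of $F$. This contradicts (2). □

In $\mathbb R^n$, the hypotheses of Theorem 2.2 hold for any jointly continuous $F$ which is quasimonotone in $x$, and any Hausdorff continuous family of nonempty compact convex sets over $P$.

## 3 Uniqueness Result

Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex, let $F:K\to\mathbb R^n$ be continuous, and let $S$ be the solution set of (1). Quasimonotonicity places little restriction on the topology of $S$. Indeed, multiplying $F$ by a continuous nonnegative function preserves quasimonotonicity and adds an arbitrary closed subset of $K$ to $S$. We shall see that one component is nevertheless distinguished.

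Let $\Pi$ be the Euclidean projection onto $K$, and consider Robinson's *normal map* (see Ref. 13)

$$\Phi(z)=F(\Pi z)+z-\Pi z,\qquad z\in\mathbb R^n.$$

Its zero set $Z$ is compact. The projection $\Pi$ maps $Z$ homeomorphically onto $S$, with inverse $x\mapsto x-F(x)$.

Following Kinoshita (Ref. 14), we call a component $C$ of $Z$ *essential* if, for each bounded open set $U\supseteq C$, every continuous map sufficiently close to $\Phi$ on $\overline U$ has a zero in $U$. We use the same term for the component $\Pi C$ of $S$. An essential component persists, in particular, under all small continuous perturbations of $F$, whether quasimonotone or not.

If $A$ is open and closed in $Z$, we denote by $i(A)$ the Brouwer degree $\deg(\Phi,U,0)$, where $U$ is any bounded open set with $Z\cap U=Z\cap\overline U=A$. The function $i$ is finitely additive. Also $i(Z)=1$, because $\Phi$ is a bounded perturbation of the identity.

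**Lemma 3.1** Let $F$ be quasimonotone. If $A_1,A_2$ are disjoint, and open and closed in $Z$, then $i(A_1)\,i(A_2)=0$. Consequently, $i$ takes only the values $0$ and $1$.

**Proof:** We double the variables. Choose disjoint sets $U_1,U_2$ as above, and for $\lambda>0$ put

$$\Psi_\lambda(z_1,z_2)=\big(\Phi(z_1)+\lambda(\Pi z_1-\Pi z_2),\ \Phi(z_2)+\lambda(\Pi z_2-\Pi z_1)\big).$$

For small $\lambda$, the degree of $\Psi_\lambda$ on $U_1\times U_2$ equals $i(A_1)\,i(A_2)$.

Let $(z_1,z_2)$ be a zero of $\Psi_\lambda$ and put $x_k=\Pi z_k$. Since $z_k-x_k$ is normal to $K$ at $x_k$, we have

$$\langle F(x_1),x_2-x_1\rangle\ge\lambda\|x_1-x_2\|^2,\qquad\langle F(x_2),x_1-x_2\rangle\ge\lambda\|x_1-x_2\|^2.$$

Quasimonotonicity forces $x_1=x_2$. Then $z_1=x_1-F(x_1)=z_2$. Thus $\Psi_\lambda$ has no zero in $U_1\times U_2$, and its degree there is $0$.

The last assertion follows by taking $A_2=Z\setminus A_1$, since then $i(A_1)+i(A_2)=1$. □

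**Theorem 3.1** Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex, and let $F:K\to\mathbb R^n$ be continuous and quasimonotone. Then $Z$, and hence $S$, has exactly one essential component $C$. Moreover, for every $\varepsilon>0$ there is a continuous map $\widetilde\Phi$ with $\sup\|\widetilde\Phi-\Phi\|\le\varepsilon$, all of whose zeros lie within distance $\varepsilon$ of $C$.

**Proof:** Let $\mathcal A$ be the family of open and closed sets $A\subseteq Z$ with $i(A)=1$. If $A,A'\in\mathcal A$, Lemma 3.1 gives $i(A\setminus A')=0$, so $A\cap A'\in\mathcal A$. By compactness, $C=\bigcap\mathcal A$ is nonempty.

Of any open and closed subset of $Z$ and its complement, one belongs to $\mathcal A$. Hence $C$ is a quasicomponent of the compact set $Z$, and therefore a component. Every neighborhood of $C$ contains a member of $\mathcal A$. Since the degree is stable under small perturbations, $C$ is essential.

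Now choose $A\in\mathcal A$ within distance $\varepsilon$ of $C$. Choose a bounded open set $O\supseteq Z\setminus A$ such that $\overline O\cap A=\emptyset$ and $\|\Phi\|\le\varepsilon/2$ on $\overline O$. Only finitely many components $O_1,\dots,O_k$ of $O$ meet $Z$. By Lemma 3.1, $\deg(\Phi,O_l,0)=0$ for each of them.

We use Hopf's extension theorem (see Ref. 15). It states that if a continuous map has degree zero on a bounded connected open subset of $\mathbb R^n$, then its boundary values have a continuous extension to the closure without zeros. Take such an extension on each $\overline{O_l}$ and compose it with the radial retraction onto $\overline B(0,\varepsilon/2)$. This does not alter the boundary values.

Let $\widetilde\Phi$ equal these maps on the sets $O_l$, and $\Phi$ elsewhere. Then $\sup\|\widetilde\Phi-\Phi\|\le\varepsilon$, and the zero set of $\widetilde\Phi$ is $A$. Any other component of $Z$ is at positive distance from $C$. As $\varepsilon$ is arbitrary, it cannot be essential. □

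If a Minty solution $x_0$ exists, uniqueness is easy, because $x_0$ is the only solution for the perturbed map $F(x)+\lambda(x-x_0)$, $\lambda>0$. Lemma 3.1 replaces the missing point $x_0$ by a second unknown.

Our last result shows that quasimonotonicity is the exact condition for both conclusions.

**Theorem 3.2** Let $D\subseteq\mathbb R^n$ be convex and $F:D\to\mathbb R^n$ continuous. The following assertions are equivalent:

(i) $F$ is quasimonotone.

(ii) For every nonempty compact convex $K\subseteq D$, the solution set of (1) has exactly one essential component.

(iii) For every Hausdorff continuous family of nonempty compact convex sets $K_p\subseteq D$, indexed by a compact metric space, and for every $\varepsilon>0$, there is a continuous selection satisfying (9), with $F(p,x)=F(x)$.

**Proof:** By Theorems 3.1 and 2.2, (i) implies (ii) and (iii). Suppose that (i) fails. Then there are $a,b\in D$ such that, with $x_t=a+t(b-a)$, the function $h(t)=\langle F(x_t),b-a\rangle$ satisfies $h(0)>0>h(1)$.

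Take $K=[a,b]$. Near $z_a=a-F(a)$, the projection $\Pi$ is constantly equal to $a$, so $\Phi(z)=z-z_a$ there. Hence $\{a\}$ is an essential component. The same holds for $\{b\}$, so (ii) fails.

Next, let $K_p=[a,x_p]$ for $0\le p\le1$ and $K_p=[x_{p-1},b]$ for $1\le p\le2$. Choose $\alpha\in\,]0,1/2[$ with $h(\alpha)>0>h(1-\alpha)$, and let

$$0<\varepsilon<\alpha\min\{h(\alpha),-h(1-\alpha)\}.$$

Suppose that a continuous selection $s(p)=x_{t(p)}$ satisfies (9). Then $t(0)=0$ and $t(2)=1$. Taking $y=a$ in (9) shows that $t(p)\ne\alpha$ on $[0,1]$, so $t(1)<\alpha$. Taking $y=b$ shows that $t(p)\ne1-\alpha$ on $[1,2]$, so $t(1)>1-\alpha$. This is a contradiction, and (iii) fails. □

We close by relating these results to earlier ones. John (Ref. 16) characterized proper quasimonotonicity by the solvability of the Minty problem on all compact convex sets. The solvability of (1) cannot characterize quasimonotonicity in the same way, since in $\mathbb R^n$ it holds for every continuous map. Theorem 3.2 shows that continuous dependence and uniqueness do characterize it. For a single parameter value, Theorem 2.1 reduces to the statement $LM(T,K)\neq\emptyset$ of Ref. 1. For a family with $M(p)\ne\emptyset$ for all $p$, it follows from Cellina's argument. Its content lies in the remaining families, such as that of Example 1.1, where the convex sets $M(p)$ disappear.

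We have not estimated the modulus of continuity of the selections, nor shown that they can be made to follow the essential component. Theorem 3.1 is proved only for continuous single-valued maps in finite dimension.

## References

1. AUSSEL, D., and HADJISAVVAS, N., *On Quasimonotone Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 121, pp. 445-450, 2004.

2. CELLINA, A., *Approximation of Set Valued Functions and Fixed Point Theorems*, Annali di Matematica Pura ed Applicata, Vol. 82, pp. 17-24, 1969.

3. AIT MANSOUR, M., and AUSSEL, D., *Quasimonotone Variational Inequalities and Quasiconvex Programming: Qualitative Stability*, Journal of Convex Analysis, Vol. 15, pp. 459-472, 2008.

4. AUSSEL, D., and COTRINA, J., *Stability of Quasimonotone Variational Inequality under Sign-Continuity*, Journal of Optimization Theory and Applications, Vol. 158, pp. 653-667, 2013.

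5. YE, M., and HE, Y., *A Double Projection Method for Solving Variational Inequalities without Monotonicity*, Computational Optimization and Applications, Vol. 60, pp. 141-150, 2015.

6. ANAGNOSTIDES, I., FARINA, G., SANDHOLM, T., and ZHANG, B. H., *A Polynomial-Time Algorithm for Variational Inequalities under the Minty Condition*, arXiv:2504.03432, 2025.

7. KARAMARDIAN, S., and SCHAIBLE, S., *Seven Kinds of Monotone Maps*, Journal of Optimization Theory and Applications, Vol. 66, pp. 37-46, 1990.

8. MICHAEL, E., *Continuous Selections I*, Annals of Mathematics, Vol. 63, pp. 361-382, 1956.

9. FABIAN, M., HABALA, P., HÁJEK, P., MONTESINOS, V., and ZIZLER, V., *Banach Space Theory*, Springer, New York, 2011.

10. DANIILIDIS, A., and SALAS, D., *Steepest Geometric Descent for Regularized Quasiconvex Functions*, arXiv:2310.01364, 2023.

11. CROUZEIX, J.-P., MARCOTTE, P., and ZHU, D., *Conditions Ensuring the Applicability of Cutting-Plane Methods for Solving Variational Inequalities*, Mathematical Programming, Vol. 88, pp. 521-539, 2000.

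12. TONG, H., *Some Characterizations of Normal and Perfectly Normal Spaces*, Duke Mathematical Journal, Vol. 19, pp. 289-292, 1952.

13. FACCHINEI, F., and PANG, J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

14. KINOSHITA, S., *On Essential Components of the Set of Fixed Points*, Osaka Mathematical Journal, Vol. 4, pp. 19-22, 1952.

15. GRANAS, A., and DUGUNDJI, J., *Fixed Point Theory*, Springer, New York, 2003.

16. JOHN, R., *A Note on Minty Variational Inequalities and Generalized Monotonicity*, Generalized Convexity and Generalized Monotonicity, Lecture Notes in Economics and Mathematical Systems, Springer, Berlin, Vol. 502, pp. 240-246, 2001.
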